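\documentclass[aps,pre,twocolumn,amsmath]{revtex4}

\usepackage{amssymb}

\allowdisplaybreaks[1]

\begin{document}

\title{Losses in a Brownian Buffer and Their Correlations from a Single Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the results of Stepanenko, Constantinou, Yurkevich and Lerner on data losses in the continuum model of a single buffer, where the queue is a stationary Brownian motion with drift, reflected at both ends of an interval. For any fixed drift we obtain the Laplace transforms of the loss distribution and of all its moments, their short- and long-time asymptotics, and the correlator of losses in two time windows. The correlator falls off as the inverse square root of the separation when this is long compared with the windows and short compared with the relaxation time, and exponentially afterwards. The proof uses one known martingale and does not need the transition probability of the queue.
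\end{abstract}

\maketitle

\section{Introduction}

A communication network can fail its users while all its links are intact. Routers hold packets in finite buffers, and whatever arrives at a full buffer is dropped. Since transmission protocols react to such events, it matters not only how much data is lost on average, but also how the losses fluctuate and how they cluster in time.

These questions were studied for a random-walk queue in Ref.~\cite{Yur06}, and for a continuum model by Stepanenko, Constantinou, Yurkevich and Lerner \cite{SCYL} (see also \cite{Lerner08}). Reference~\cite{SCYL} has no formally labelled theorem, and we take its main result to be its whole description of the stationary losses in the continuum model. This consists of the exact transforms of the moments and of the distribution, Eqs.~(\ref{tail}), (\ref{moments}) and (\ref{pdf}) below; their short-time limits (\ref{short}); their long-time limits (\ref{long}) and (\ref{variance}), with the central limit theorem; and the correlator (\ref{corr}), with its exponential and power-law regimes (\ref{exp}) and (\ref{power}). In this paper we prove all of these statements, for every fixed value of the drift.

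The original derivation first solves the Fokker--Planck equation, both on an interval and on a half-line. It then writes each moment as a multiple integral of propagators, which is a case of Kac's moment formula \cite{FP}, and sums the moments to recover the distribution. The correlator requires a further two-time formula. Along the way the moment formula is stated without proof, and one alternative for the short-time behavior is excluded on physical grounds.

We proceed in the opposite direction and find the distribution first, by stopping a martingale. The moments follow by integration. The same martingale, taken at a fixed time, gives all the long-time results at once. The correlations then need no further dynamical input: by stationarity the correlator is a second difference of the variance, and the variance is read off from Euler's series for $\coth$.

Parts of the result have other derivations, since the loss is the boundary local time of a reflected diffusion. It is classical that a local time, once started, has an exponential law at an independent exponential time \cite{IM}. The long-time variance was found by Berger and Whitt \cite{BW} through a queueing approximation, and directly by Williams \cite{Williams} from the joint transform of a hitting time and a local time. Ivanovs \cite{Ivanovs} determined the law of the inverse local time, even for Markov-modulated input. For zero drift, Forde, Kumar and Zhang \cite{FKZ} computed the transformed generating function and extracted its growth rate by a complex Tauberian theorem. Grebenkov \cite{Grebenkov} treated boundary local times with drift by spectral methods.

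The closest work in method is the large-deviation analysis of Zhang and Glynn \cite{ZG} and of Glynn and Wang \cite{GW}, which uses exponential martingales of the kind employed here. The relation between a variance--time curve and a covariance density is likewise standard for point processes \cite{DVJ}. Neither tool is ours. Our contribution is to show that together they give the whole result, including the short-time law and the correlator, without any propagator.

\section{The Model}

The buffer has unit capacity. Away from its boundaries the queue length moves as a Brownian motion with drift $a$ and variance $\sigma^2>0$ per unit time $t$. As in Ref.~\cite{SCYL}, this continuum description is the starting point, and we do not derive it from the packet dynamics. In the variables $v=a/\sigma^2$ and $\tau=\sigma^2t/2$ the queue length is
\begin{equation}
 \ell_\tau=\ell_0+2v\tau+\sqrt2\,B_\tau+I_\tau-U_\tau\in[0,1].
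\label{model}
\end{equation}
Here $B$ is a standard Brownian motion independent of $\ell_0$. The unused service $I$ and the lost traffic $U$ are continuous, nondecreasing and initially zero. The former grows only when $\ell_\tau=0$, and the latter only when $\ell_\tau=1$. This is the pathwise form of the Fokker--Planck equation with zero current at both ends, and $U$ is the part of the free increment removed by the upper boundary.

We take two textbook facts about this model as given \cite{Harrison}. First, Eq.~(\ref{model}) has a unique solution for every continuous driving path, and the solution is nonanticipating. Second, the density
\begin{equation}
 p(\ell)=\frac{2v\,{\rm e}^{2v\ell}}{{\rm e}^{2v}-1},\qquad
 \lambda\equiv p(1)=v\coth v+v,
\label{stat}
\end{equation}
is invariant. Expressions at $v=0$ are understood by continuity. Unless stated otherwise $\ell_0$ has density $p$. Then $U$ has stationary increments, because its increments after time $s$ are a fixed functional of $\ell_s$ and of the later increments of $B$.

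The only differential equation to be solved is
\begin{equation}
 h''+2vh'=\epsilon h,\qquad h(0)=1,\quad h'(0)=0.
\label{ode}
\end{equation}
With $\kappa=\sqrt{\epsilon+v^2}$, its solution is
\begin{equation}
\begin{split}
 h(\ell)&={\rm e}^{-v\ell}\Bigl[\cosh\kappa\ell+\frac{v}{\kappa}\sinh\kappa\ell\Bigr],\\
 h'(\ell)&=\frac{\epsilon}{\kappa}\,{\rm e}^{-v\ell}\sinh\kappa\ell .
\end{split}
\label{h}
\end{equation}
This function is even in $\kappa$, hence entire in $\epsilon$. It satisfies $h\ge1$ for $\epsilon>0$, and $h=1+O(\epsilon)$ uniformly on $[0,1]$ as $\epsilon\to0$. All the results will be expressed through
\begin{equation}
 \phi(\epsilon)\equiv\frac{h'(1)}{h(1)}=\frac{\epsilon}{\kappa\coth\kappa+v}.
\label{phi}
\end{equation}
In the notation of Ref.~\cite{SCYL}, $1/\phi$ is $W(1,\epsilon;1)$.

We also recall Euler's series
\begin{equation}
 \kappa\coth\kappa=1+\sum_{n=1}^\infty\frac{2\kappa^2}{\kappa^2+\pi^2n^2}.
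\label{euler}
\end{equation}
Subtracting its value at $\kappa=v$ and dividing by $\epsilon$ gives
\begin{equation}
 \frac1\phi=\frac\lambda\epsilon
 +\sum_{n=1}^\infty\frac{2\pi^2n^2}{\mu_n(\epsilon+\mu_n)},
 \qquad \mu_n\equiv\pi^2n^2+v^2 .
\label{fractions}
\end{equation}

\section{Statistics of losses}

Throughout this section $v$ is an arbitrary fixed real number. We write $m^{(k)}(\tau)=\langle U_\tau^k\rangle$ for $k=1,2,\dots$, and $f\sim g$ means $f/g\to1$. The replacement $\ell\to1-\ell$, $v\to-v$ exchanges $U$ and $I$ in (\ref{model}), so each result has a counterpart for the idleness of the server.

We denote by ${\cal L}$ the Laplace transform in $\tau$. We use its uniqueness theorem, and its inversion formula for transforms that are absolutely integrable along a vertical line. Both identify a function almost everywhere. This suffices here, since a nondecreasing function that equals a continuous one almost everywhere equals it for all $\tau>0$.

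We begin with the distribution of $U_\tau$. For real $\epsilon$ with $h(1)\ne0$, put
\begin{equation}
 N_\tau=h(\ell_\tau)\,{\rm e}^{\phi U_\tau-\epsilon\tau}.
\label{N}
\end{equation}
It\^o's formula gives
\begin{equation*}
\begin{split}
 {\rm e}^{\epsilon\tau-\phi U_\tau}{\rm d}N_\tau
 ={}&(h''+2vh'-\epsilon h)(\ell_\tau)\,{\rm d}\tau+h'(0)\,{\rm d}I_\tau\\
 &+[\phi h(1)-h'(1)]\,{\rm d}U_\tau\\
 &+\sqrt2\,h'(\ell_\tau)\,{\rm d}B_\tau .
\end{split}
\end{equation*}
The first three terms vanish by (\ref{ode}) and (\ref{phi}), so $N$ is a local martingale.

Let $\epsilon>0$, $x\ge0$ and $T_x=\inf\{\tau:U_\tau>x\}$. Up to time $T_x$ we have $0\le N_\tau\le h(1){\rm e}^{\phi x-\epsilon\tau}$. If $T_x$ is finite, the loss at that moment equals $x$ and the buffer is full, because $T_x$ is a point of growth of $U$. Optional stopping for a queue started at $\ell$ therefore yields
\begin{equation}
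 \bigl\langle{\rm e}^{-\epsilon T_x}\bigr\rangle_\ell
 =\frac{h(\ell)}{h(1)}\,{\rm e}^{-\phi x},
\label{passage}
\end{equation}
where ${\rm e}^{-\infty}=0$. Since $p'=2vp$, Eq.~(\ref{ode}) reads $(ph')'=\epsilon ph$, so the stationary average of $h$ is $\lambda h'(1)/\epsilon$. The events $U_\tau>x$ and $T_x<\tau$ coincide, so that ${\cal L}\Pr(U_\tau>x)=\langle{\rm e}^{-\epsilon T_x}\rangle/\epsilon$. Hence
\begin{equation}
 {\cal L}\Pr(U_\tau>x)=\frac{\lambda\phi}{\epsilon^2}\,{\rm e}^{-\phi x},
 \qquad x\ge0 .
\label{tail}
\end{equation}
At $x=0$ this is the transform of the probability that any loss occurs. Multiplying (\ref{tail}) by $kx^{k-1}$ and integrating over $x$, we obtain all the moments:
\begin{equation}
 {\cal L}\,m^{(k)}=\frac{k!\,\lambda}{\epsilon^2\phi^{k-1}},
 \qquad m^{(1)}(\tau)=\lambda\tau .
\label{moments}
\end{equation}
Without the stationary average, the same steps give $k!\,h(\ell)/[\epsilon h(1)\phi^k]$ for the transformed moments conditional on $\ell_0=\ell$.

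Next we find the density and the short-time behavior. By (\ref{fractions}), $1/\phi$ is analytic and has positive real part for ${\rm Re}\,\epsilon>0$, so (\ref{tail}) and (\ref{moments}) extend to this half-plane. There $|\arg\kappa|<\pi/4$, whence $\coth\kappa\to1$ and $\phi/\sqrt\epsilon\to1$ uniformly as $|\epsilon|\to\infty$. For large $|\epsilon|$ we thus have
\begin{equation}
 \tfrac12|\epsilon|^{1/2}\le{\rm Re}\,\phi\le|\phi|\le2|\epsilon|^{1/2}.
\label{bounds}
\end{equation}
Both transforms can therefore be inverted along any line ${\rm Re}\,\epsilon=\gamma>0$, and for $x>0$ the inversion integral of (\ref{tail}) can be differentiated in $x$. It follows that $U_\tau$ has a continuous density $p_{\rm loss}(x;\tau)$ on $x>0$. For each $\gamma>0$ this density is $O({\rm e}^{\gamma\tau})$, locally uniformly in $x$, so (\ref{tail}) itself can be differentiated:
\begin{equation}
 {\cal L}\,p_{\rm loss}(x;\tau)=\frac{\lambda\phi^2}{\epsilon^2}\,{\rm e}^{-\phi x}.
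\label{pdf}
\end{equation}

Choose $\gamma=1/\tau$ and put $\epsilon=z/\tau$, $q=\sqrt\tau\,\phi(z/\tau)$. With ${\cal J}[F]=(2\pi{\rm i})^{-1}\int_{{\rm Re}\,z=1}{\rm e}^zF\,{\rm d}z$, the inversion integrals become
\begin{equation*}
\begin{split}
 m^{(k)}(\tau)&=k!\,\lambda\,\tau^{(k+1)/2}\,{\cal J}[q^{1-k}/z^2],\\
 \Pr(U_\tau>0)&=\lambda\sqrt\tau\,{\cal J}[q/z^2],\\
 p_{\rm loss}(y\sqrt\tau;\tau)&=\lambda\,{\cal J}[q^2{\rm e}^{-yq}/z^2].
\end{split}
\end{equation*}
As $\tau\to0$ we have $q\to\sqrt z$. For small $\tau$, Eq.~(\ref{bounds}) bounds the three integrands by constant multiples of $|z|^{-2}$, $|z|^{-3/2}$ and $\exp(-y|z|^{1/2}/2)$, so dominated convergence applies. The standard integrals ${\cal J}[z^{-\alpha}]=1/\Gamma(\alpha)$ and ${\cal J}[{\rm e}^{-y\sqrt z}/z]={\rm erfc}(y/2)$ then give, as $\tau\to0$ with $x/\sqrt\tau>0$ fixed,
\begin{equation}
\begin{split}
 m^{(k)}(\tau)&\sim\frac{k!\,\lambda\,\tau^{(k+1)/2}}{\Gamma[(k+3)/2]},\\
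 \Pr(U_\tau>0)&\sim\lambda\sqrt{4\tau/\pi},\\
 p_{\rm loss}(x;\tau)&\sim\lambda\,{\rm erfc}\bigl(x/\sqrt{4\tau}\bigr).
\end{split}
\label{short}
\end{equation}
The ratio of the last two lines, $\sqrt{\pi/(4\tau)}\,{\rm erfc}(x/\sqrt{4\tau})$, is the asymptotic density conditional on a loss. The first line shows that the fluctuations dominate the average: ${\rm Var}\,U_\tau/\langle U_\tau\rangle^2\sim8/(3\lambda\sqrt{\pi\tau})$.

For long times we return to the martingale. Since $\Pr(U_\tau>x)$ is nondecreasing in $\tau$, Eq.~(\ref{tail}) bounds it by $(\lambda\phi/\epsilon){\rm e}^{\epsilon\tau-\phi x}$ for every $\epsilon>0$. As $\phi$ can be made arbitrarily large, $U_\tau$ has all exponential moments. Thus $N$ is dominated by an integrable variable on bounded time intervals, and $\langle N_\tau\rangle=\langle N_0\rangle$. For small real $\epsilon$ of either sign we have $h=1+O(\epsilon)$, and so
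\begin{equation}
 \ln\bigl\langle{\rm e}^{\phi U_\tau}\bigr\rangle=\epsilon\tau+O(\epsilon)
\label{mgf}
\end{equation}
uniformly in $\tau$. Expanding (\ref{phi}) gives $\epsilon/\phi=\lambda+D\epsilon/2+O(\epsilon^2)$, where
\begin{equation}
 D=\frac{\coth v}{v}-\frac1{\sinh^2v}.
\label{D}
\end{equation}
Near zero we may therefore solve for $\epsilon=\lambda\phi+\lambda D\phi^2/2+O(\phi^3)$. Setting $\phi=\theta/\sqrt\tau$ in (\ref{mgf}), we find for every real $\theta$
\begin{equation*}
 \lim_{\tau\to\infty}
 \Bigl\langle\exp\Bigl[\theta\,\frac{U_\tau-\lambda\tau}{\sqrt\tau}\Bigr]\Bigr\rangle
 ={\rm e}^{\lambda D\theta^2/2}.
\end{equation*}
Convergence of generating functions on the real line implies convergence in law and of all moments. Hence $(U_\tau-\lambda\tau)/\sqrt\tau$ tends in both senses to a centered Gaussian of variance $\lambda D$. In particular, as $\tau\to\infty$,
\begin{equation}
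\begin{gathered}
 m^{(k)}(\tau)\sim(\lambda\tau)^k,\qquad \Pr(U_\tau>0)\to1,\\
 U_\tau/\tau\to\lambda\quad\text{in probability}.
\end{gathered}
\label{long}
\end{equation}
The last statement is the meaning of the limiting density $\delta(x-\lambda\tau)$ of Ref.~\cite{SCYL}. For the variance we get
\begin{equation}
 V(\tau)\equiv{\rm Var}\,U_\tau\sim D\,m^{(1)}(\tau),
\label{variance}
\end{equation}
where $D\to2/3$ as $v\to0$ and $D\sim1/|v|$ as $|v|\to\infty$.

It remains to treat the correlations. Let $X_1$ and $X_2$ be the losses in two windows of durations $t_1,t_2>0$ separated by a gap $T\ge0$, and let $Y$ be the loss in the gap. Write $\tau_i=\sigma^2t_i/2$, $\Theta=\sigma^2T/2$ and ${\rm corr}={\rm Cov}(X_1,X_2)$. By bilinearity and stationarity,
\begin{equation}
\begin{split}
 2\,{\rm corr}={}&{\rm Var}(X_1+Y+X_2)+{\rm Var}\,Y\\
 &-{\rm Var}(X_1+Y)-{\rm Var}(Y+X_2)\\
 ={}&V(\tau_1+\Theta+\tau_2)+V(\Theta)\\
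 &-V(\tau_1+\Theta)-V(\Theta+\tau_2).
\end{split}
\label{polar}
\end{equation}
Now insert (\ref{fractions}) into (\ref{moments}) with $k=2$. All the terms are transforms of positive functions, so we may invert them one by one. The first gives $\lambda^2\tau^2$, the squared mean, and the rest give
\begin{equation}
\begin{split}
 V(\tau)&=2\lambda\int_0^\tau\!{\rm d}s\,(\tau-s)\,c(s),\\
 c(s)&\equiv2\sum_{n=1}^\infty\Bigl(1-\frac{v^2}{\mu_n}\Bigr){\rm e}^{-\mu_ns}.
\end{split}
\label{c}
\end{equation}
Thus $V''=2\lambda c$, and (\ref{polar}) becomes
\begin{equation}
 {\rm corr}=\lambda\int_0^{\tau_1}\!\!{\rm d}s\int_0^{\tau_2}\!\!{\rm d}s'\,c(\Theta+s+s').
\label{corr}
\end{equation}
This is the exact correlator of Ref.~\cite{SCYL}, because ${\cal L}(\lambda+c)=1/\phi=W(1,\epsilon;1)$.

Extend both integrals to infinity and use $\sum_n2/\mu_n^2\le\sum_n2/(\pi n)^4=1/45$. For all windows and all separations we obtain
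\begin{equation}
 0<{\rm corr}\le\frac\lambda{45}\,{\rm e}^{-(\pi^2+v^2)\sigma^2T/2}.
\label{exp}
\end{equation}

For small separations, note that $2\sum_{n\ge1}{\rm e}^{-\pi^2n^2s}$ lies between $(\pi s)^{-1/2}-2$ and $(\pi s)^{-1/2}$, by comparison with the Gaussian integral. Also $\sum_n2v^2/\mu_n=v\coth v-1\le|v|$ by (\ref{euler}). Hence for all $s>0$
\begin{equation}
 \frac1{\sqrt{\pi s}}-2-|v|\le{\rm e}^{v^2s}c(s)\le\frac1{\sqrt{\pi s}}.
\label{sandwich}
\end{equation}
Since $c$ decreases, ${\rm corr}/(\lambda\tau_1\tau_2)$ lies between $c(\Theta+\tau_1+\tau_2)$ and $c(\Theta)$. By (\ref{sandwich}), both are asymptotic to $(\pi\Theta)^{-1/2}$ when $(t_1+t_2)/T\to0$ and $(1+v^2)\sigma^2T\to0$. In this regime, therefore,
\begin{equation}
 {\rm corr}\sim\frac{m^{(1)}(\tau_1)\,m^{(1)}(\tau_2)}{p(1)}
 \sqrt{\frac2{\pi\sigma^2T}}\,,
\label{power}
\end{equation}
which completes the proof.

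\section{Discussion and Conclusion}

Apart from stationarity, the dynamics of the queue entered only once, in the check that (\ref{N}) has no drift. The two propagators of Ref.~\cite{SCYL}, its moment formula and its resummation are all absent. Two statements introduced there as assumptions, namely $\langle U_\tau^2\rangle=o(\tau)$ and the expression for the probability of a loss, are now special cases of (\ref{short}) and (\ref{tail}).

One could also assemble a proof from the probabilistic literature. Formula (\ref{passage}) is known \cite{IM,Ivanovs}, and we claim no saving in that step. The savings come after it. The usual route to the correlator needs Kac's two-time formula for local time and then an analysis of the transition density at the boundary. Both are replaced by the identity (\ref{polar}) and the series (\ref{euler}). The Gaussian limit and its variance were previously obtained from cycles between the boundaries \cite{Williams}, or from an additional boundary-value problem and the martingale central limit theorem \cite{GW}. Here they come, together with all the moments, from two terms of the Taylor series of $\phi$.

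The argument also sharpens the original statements slightly. The exponential decay (\ref{exp}), stated in Ref.~\cite{SCYL} for $v\ne0$, holds at the critical point $v=0$ as well, and uniformly in the window lengths. The bounds (\ref{sandwich}) show that the power law holds uniformly in the drift as long as $T$ is small compared with both $1/\sigma^2$ and $\sigma^2/a^2$.

Two misprints should be kept in mind when comparing formulae. The exponent in (\ref{pdf}) appears with the opposite sign in the preprint \cite{SCYL}, and correctly in Ref.~\cite{Lerner08}. The eigenfunction series in both preprints omits the stationary term and has wave numbers $2\pi n$ in place of $\pi n$. Their closed expression for $W(1,\epsilon;1)$ is correct, and their final results are unaffected.

To summarize, the stationary losses of the Brownian buffer are governed by the single function $\phi(\epsilon)$. Its growth as $\sqrt\epsilon$ gives the strong short-time fluctuations and the power-law memory, its expansion at the origin gives the Gaussian regime, and its first negative zero sets the rate at which the memory is finally lost.

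\end{document}
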